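# Non-datapath caching under a hard write budget: optimal hits with one extra write in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-datapath cache may serve a request without storing the item, which spares a write on a device that wears out. For $T$ requests to $q$ equal-sized items and a cache of size $w$, Lyons, Rangaswami and Xie maximize (hits) $-\,\alpha\cdot$(writes) off-line in time $O(w(qT+T\log T))$. They suggest tuning $\alpha$ to respect the lifetime of the device. We show that tuning can lose nearly two thirds of the attainable hits, and we extend their theorem from write costs to hard write budgets. For any budget $W$, we find a policy that makes at most $W+1$ writes and has at least as many hits as every policy making at most $W$ writes. The algorithm uses $O(\log T)$ minimum cost flow computations of size $O(T)$ and a new linear-time exchange step. With current flow algorithms it takes expected time $T\log^{O(1)}T$, or deterministic time $T^{1+o(1)}$. Avoiding the extra write in such time, even for $w=1$, would give an $n^{2+o(1)}$-time algorithm for detecting triangles in $n$-vertex graphs.

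*Keywords:* Offline cache management; Non-datapath caching; Write budget; Minimum cost flow; Lagrangian relaxation

## 1. Introduction

Caches built from flash memory tolerate only a bounded number of writes. They also lie off the datapath, so a missed item can be delivered without being cached. A policy for such a cache has to weigh the hits it gains against the wear it causes.

We study the off-line problem. We are given a cache size $w$ and a sequence $\mathcal R=\langle\sigma_1,\dots,\sigma_T\rangle$ of requests to $q$ equal-sized items. A *policy* $A$ is a sequence of cache contents with
$$K_0=\emptyset,\qquad K_t\subseteq K_{t-1}\cup\{\sigma_t\},\qquad |K_t|\le w .$$
Request $t$ is a *hit* if $\sigma_t\in K_{t-1}$, and it causes a *write* if $\sigma_t\in K_t\setminus K_{t-1}$. Let $h(A)$ and $k(A)$ count the hits and the writes. (Evictions can be postponed until the space is needed, with no fewer hits and no more writes.) Lyons, Rangaswami and Xie [12] charge a cost $\alpha\ge0$ per write and compute a policy attaining
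$$\mathrm{OPT}(\alpha)=\max_A\,\bigl(h(A)-\alpha k(A)\bigr)$$
in time $O(w(qT+T\log T))$.

The cost $\alpha$ stands in for a physical limit. If the device survives $W$ writes, the quantity of interest is
$$H(W)=\max\{h(A): k(A)\le W\}.$$
Section 1.1 of [12] raises the question of lifetime and proposes a search over $\alpha$. Such a search sees only the concave upper bound
$$\overline H(W)=\min_{\alpha\ge0}\bigl(\mathrm{OPT}(\alpha)+\alpha W\bigr)\ \ge\ H(W),$$
and it is guaranteed to find policies only at the breakpoints of $\overline H$. Consecutive breakpoints can be $\Omega(T)$ writes apart. Our main result covers every budget.

**Theorem 1.1** *(Main Theorem). Given $\mathcal R$ and $w$, one can compute*

*(a) for any write cost $\alpha\ge0$, a policy attaining $\mathrm{OPT}(\alpha)$;*

*(b) for any integer budget $W\ge0$, a policy $A$ for the same cache with*
$$k(A)\le W+1\qquad\text{and}\qquad h(A)\ \ge\ \lfloor\overline H(W)\rfloor\ \ge\ H(W).$$
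*If $W$ is a breakpoint of $\overline H$, then moreover $k(A)\le W$.*

*Each task takes expected time $T\log^{O(1)}T$ by a Las Vegas algorithm, or time $T^{1+o(1)}$ by a deterministic one. If successive shortest paths are used in place of the fast flow algorithms, the deterministic times are $O(wT\log T)$ for (a) and $O(wT\log^2T)$ for (b).*

Part (a) improves the running time of [12]. However, it follows from a known type of network and known flow algorithms, and we do not claim it as new. Our contribution is part (b). In the same near-linear time, it matches the hits of *any* policy, at the price of one write, whether or not that policy is optimal for some $\alpha$. In particular,
$$H(W)\le\lfloor\overline H(W)\rfloor\le H(W+1),\tag{1}$$
so the function $\mathrm{OPT}$ determines the whole trade-off between hits and writes to within one write. The budget can also be kept strictly.

**Corollary 1.2.** *For every integer $W\ge1$, a policy with at most $W$ writes and at least $\max\{H(W-1),\lfloor(1-1/W)H(W)\rfloor\}$ hits can be computed in the time bounds of Theorem 1.1(b).*

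**Proof.** Apply (b) to $W-1$. Concavity and $\overline H(0)\ge0$ give $\overline H(W-1)\ge(1-1/W)\overline H(W)$. □

**Our approach.** A search over $\alpha$ yields a cost $\lambda$ at which two flows are optimal, one within the budget and one above it. We may assume that they differ by a single cycle, but this cycle may add $\Omega(T)$ writes, so we can use only a segment of it. A segment leaves one unit of surplus at one end and one unit of deficit at the other. If the ends lie at different times, the repair may tie up a cache space for the whole period between them. We therefore want a segment that has the right number of writes and whose ends lie at the same time.

To find it, we draw the two halves of the cycle in the plane, with time on one axis and accumulated writes on the other. After a vertical shift that depends on $W$, the halves must cross. The crossing gives a segment that can be closed at a loss of at most $\lambda+1$ in utility. If the cycle has no chords of zero reduced cost, the loss is strictly smaller. The extra write then pays for $\lambda$, and the rest disappears because the number of hits is an integer.

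**Related work.** Without write costs or bypassing, Bélády's rule [3] is optimal. Flow formulations of off-line server and caching problems appear in [8] and [5]. CHOPT [16] handles bypassing and transfer costs with a two-lane network that has a constant number of edges per request. Our basic network is of this kind. Together with the flow algorithms of [6,14,15], it gives part (a). For flash caches with limited endurance, Cheng et al. [7] give off-line heuristics. We know of no earlier polynomial-time algorithm for a hard budget with the guarantee in part (b) relative to $\overline H$, and of no near-linear one that matches $H(W)$ with $O(1)$ extra writes.

Combining two optimal solutions of a Lagrangian relaxation is an established method. Ravi and Goemans [17] use it for spanning trees. Berger, Bonifaci, Grandoni and Schäfer [4] use it for budgeted matchings, where they apply only part of an alternating cycle. Yuster [18] treats exact matchings in a related way. These two matching results may leave vertices unmatched, which here would correspond to giving up a cache space. Aggarwal, Schieber and Tokuyama [1] exchange parts of two optimal paths in Monge graphs to obtain a prescribed number of edges. What we add is the crossing argument, which closes the segment for any cache size, and the strict bound on its loss.

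### 1.1. Further remarks on the write budget and the extra write

Tuning $\alpha$ is no substitute for part (b). Proposition A.2 gives sequences of length $5n+3$ on which every policy that is optimal for some $\alpha$ makes either at most one write or at least $n$ writes. With budget $n-2$, tuning obtains at most $n+2$ hits, although $3n-6$ are attainable.

The shift by one in (1) is necessary. Take $w=1$ and $\mathcal R=a^nb^na^n$ with $n\ge2$. Then $H(1)=H(2)=2n-1$ and $H(3)=3n-3$, so concavity gives $\overline H(2)-H(2)\ge n/2-1$.

There is also a computational obstacle to removing the extra write. By Theorem A.3, computing $H(W)$ exactly in time $T^{1+o(1)}$ would detect triangles in $n$-vertex graphs in time $n^{2+o(1)}$. No such algorithm is known.

Throughout, we assume without loss of generality that $T\ge2$ and $1\le w\le T$. We use a word RAM and output a policy as its list of writes and evictions. In part (a) we assume that $\lfloor j\alpha\rfloor$ can be computed in constant time for integers $j\le T$.

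## 2. Background on flow networks and algorithms

The facts in Sections 2.1 and 2.2 are standard; see [2].

### 2.1. Flow networks

Consider a directed graph with integer or infinite capacities $c(e)$ and integer vertex supplies. A *flow* satisfies $0\le f(e)\le c(e)$, and its net outflow at each vertex equals the supply. All flows in this paper are integral.

A *cycle* is a simple cycle of the underlying undirected graph, together with a direction of traversal. We identify it with the vector that is $+1$ on edges traversed forwards and $-1$ on edges traversed backwards. For distinct vertices $u,v$ of a cycle $C$, we write $C[u,v]$ for the vector of the segment from $u$ to $v$.

**Theorem 2.1** *(Cycle decomposition). If $f_0,f_1$ are flows, then $f_1-f_0=C_1+\dots+C_p$ for cycles $C_i$ whose nonzero entries agree in sign with $f_1-f_0$. Every partial sum $f_0+C_1+\dots+C_i$ is a flow. Given the nonzero entries of $f_1-f_0$, the cycles can be found in time linear in the number of vertices plus $\|f_1-f_0\|_1$.*

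### 2.2. The minimum cost flow problem

Given edge costs $a(e)$, a flow is *optimal* if it minimizes $\sum_e a(e)f(e)$. For a potential $\pi$ on the vertices, the *reduced cost* of an edge is $\bar a(x,y)=a(x,y)+\pi(x)-\pi(y)$. An edge is *tight* if its reduced cost is zero. The cost of a circulation equals its reduced cost.

**Theorem 2.2** *(Complementary slackness). A flow $f$ is optimal if and only if some potential certifies it, meaning that $\bar a(e)\ge0$ whenever $f(e)<c(e)$, and $\bar a(e)\le0$ whenever $f(e)>0$. A potential that certifies one optimal flow certifies all of them.*

### 2.3. Fast algorithms

**Theorem 2.3.** *Consider a feasible instance with $O(m)$ vertices and edges, whose capacities, costs and supplies are integers of absolute value $m^{O(1)}$. An optimal flow and a certifying potential can be computed*

*(i) by a Las Vegas algorithm in expected time $m\log^{O(1)}m$ [15, Theorem 2.1];*

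*(ii) deterministically in time $m^{1+o(1)}$ [14, Theorem 1.1].*

The statement in [14] mentions only the flow, but a second call gives the potential. Take the residual graph of the optimal flow, which has no negative cycle. Add a root with a zero-cost edge to every vertex, make all capacities larger than the number of vertices, and send one unit from the root to every vertex at minimum cost. The support of this flow reaches every vertex and uses only edges on shortest paths from the root. A graph search therefore gives the distances from the root, and these form a certifying potential.

Only our randomized time bound depends on the preprint [15].

## 3. Network construction

Let $\mathrm{next}(t)$ be the time of the next request to $\sigma_t$, if there is one. These values are found by sorting. The network $G$ is defined as follows.

- **Vertices.** For each $1\le t\le T$ there is a *request vertex* $r_t$ and a *pool vertex* $z_t$, which represents the unoccupied cache spaces. Their *time* is $\tau(r_t)=\tau(z_t)=t$.
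- **Hit edges.** Whenever $\mathrm{next}(t)$ exists, there is an edge $(r_t,r_{\mathrm{next}(t)})$ of capacity $1$ and cost $-1$.
- **Links.** There is an edge $(x,y)$ of infinite capacity whenever $x\ne y$, $\tau(x)\le\tau(y)$, and at least one of $x,y$ is a pool vertex. If $y$ is a request vertex, this is a *write link* and costs $\alpha$. All other links cost $0$.
- **Supplies.** We send $w$ units from $z_1$ to $z_T$.

The links $(z_t,z_{t+1})$, $(z_t,r_t)$ and $(r_t,z_t)$ are *basic*. The basic links and the hit edges form the *basic network* $G_0$, which has at most $4T$ edges. Every link can be replaced by a directed path of basic links of the same cost. Flow algorithms are run only on $G_0$, and $G$ is never built in full.

For a vector $f$ on the edges, let $h(f)$ be its sum over the hit edges and $k(f)$ its sum over the write links. Its cost is $\alpha k(f)-h(f)$.

**Lemma 3.1.** *(i) From the values of a flow $f$ in $G$ on the hit edges, one can construct in $O(T)$ time a policy $A$ with $h(A)\ge h(f)$ and $k(A)\le k(f)$.*

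*(ii) For every policy $A$ there is a flow $f$ in $G_0$ with $h(f)=h(A)$ and $k(f)\le k(A)$.*

*Consequently, the minimum cost in both networks is $-\mathrm{OPT}(\alpha)$.*

**Proof.** Say that the hit edge $(r_s,r_{s'})$ *covers* $t$ if $s\le t<s'$.

(i) Let $S$ be the set of hit edges carrying flow, and let $K_t$ consist of the items of the edges in $S$ that cover $t$. No edge goes back in time. So for $t<T$, exactly $w$ units pass from times at most $t$ to later times, and $|K_t|\le w$. Also $K_T=\emptyset$ and $K_t\subseteq K_{t-1}\cup\{\sigma_t\}$. Each edge of $S$ gives a hit at its head. If request $t$ causes a write, then an edge of $S$ leaves $r_t$ and none enters it. In that case some write link into $r_t$ carries flow.

(ii) Let $S$ consist of the hit edges whose heads are hits of $A$. An item can enter the cache only when it is requested. Hence, if an edge of $S$ covers $t$, its item lies in $K_t$. Distinct edges covering $t$ have distinct items, so their number $n_t$ is at most $w$.

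For each maximal directed path in $S$, say from $r_s$ to $r_{s'}$, send one unit along $(z_s,r_s)$, the path, and $(r_{s'},z_{s'})$. Put $w-n_t$ units on $(z_t,z_{t+1})$. This is a flow. At the start $r_s$ of a maximal path, request $s$ is not a hit but $\sigma_s\in K_s$, so $A$ makes a write there. □

Let $M$ denote any one of the following running times: expected $T\log^{O(1)}T$, deterministic $T^{1+o(1)}$, or deterministic $O(wT\log T)$.

**Lemma 3.2.** *Let $\alpha>0$ be a ratio of integers of size $T^{O(1)}$. In time $M$ one can compute a flow supported on $G_0$ that is optimal in $G$, together with a potential that certifies it in $G$.*

**Proof.** Give the basic links capacity $w+1$, scale the costs to integers, and solve the problem on $G_0$. Theorem 2.3 gives the first two time bounds. For the third, the potential $-\tau$ makes all reduced costs nonnegative, so successive shortest paths [9] need at most $w$ runs of Dijkstra's algorithm.

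An optimal flow cannot use both $(z_t,r_t)$ and $(r_t,z_t)$, since their costs add up to $\alpha>0$. By conservation at $r_t$, each of them carries at most one unit. Each edge $(z_t,z_{t+1})$ carries at most $w$ units. Thus no basic link is saturated, and all basic links have nonnegative reduced cost. Summing along paths shows the same for all links. So the potential certifies the flow in $G$. □

## 4. Proof of the main theorem

We first locate the relevant write cost, then isolate one cycle, remove its chords, and finally cut it.

The function $\mathrm{OPT}$ is a maximum of functions $h-\alpha k$ with integers $0\le h,k\le T$. It is therefore convex and piecewise linear, and its breakpoints lie in the set $F$ of fractions with denominator at most $T$. Distinct elements of $F$ differ by at least $1/T^2$. If a flow is optimal at an interior point of a linear piece, then its line $h(f)-\alpha k(f)$ touches $\mathrm{OPT}$ from below at that point. Hence the flow is optimal on the whole closed piece.

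This gives part (a). If $\alpha\ge T$, it is optimal never to write. Otherwise the values $\lfloor j\alpha\rfloor$, $1\le j\le T$, give in $O(T)$ time the consecutive elements $p\le\alpha<p'$ of $F$. Apply Lemma 3.2 at $(p+p')/2$. The resulting flow is optimal at $\alpha$, and Lemma 3.1 turns it into an optimal policy.

From now on, fix the budget $W$.

**Lemma 4.1.** *With $O(\log T)$ applications of Lemma 3.2, one can find either*

*(i) a flow $f$ with $k(f)\le W$ and $h(f)\ge\overline H(W)$; or*

*(ii) a cost $\lambda>0$, a certifying potential for that cost, and flows $f_0,f_1$ in $G_0$ that are optimal at $\lambda$ and satisfy $k(f_0)\le W<k(f_1)$.*

**Proof.** Put $\varepsilon=1/(2T^2)$ and compute a flow $f$ that is optimal at $\varepsilon$. Then
$$h(f)\ge\mathrm{OPT}(\varepsilon)\ge\mathrm{OPT}(0)-\varepsilon T>\mathrm{OPT}(0)-1.$$
By integrality, $h(f)\ge\mathrm{OPT}(0)\ge\overline H(W)$. If $k(f)\le W$, we have (i).

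Suppose that $k(f)>W$. A flow that is optimal at cost $T$ has no writes, since it has fewer than $T$ hits. Bisection over the multiples of $\varepsilon$ in $[\varepsilon,T]$ therefore finds a value $\beta\ge\varepsilon$, a flow $f_1$ optimal at $\beta$, and a flow $f_0$ optimal at $\beta+\varepsilon$, with $k(f_0)\le W<k(f_1)$.

The lines of these flows have different slopes, so $[\beta,\beta+\varepsilon]$ contains a breakpoint $\lambda$ of $\mathrm{OPT}$. It contains only one, since $\varepsilon<1/T^2$. Each flow was computed either at $\lambda$ or in the interior of a piece with endpoint $\lambda$. So both are optimal at $\lambda$, and
$$\lambda=\frac{h(f_1)-h(f_0)}{k(f_1)-k(f_0)}.$$
One more application of Lemma 3.2 gives the potential. □

In the next three lemmas we assume outcome (ii). Costs, optimality and tightness refer to $\lambda$ and its potential $\pi$. We use two facts repeatedly.

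- Every link has nonnegative reduced cost, because its capacity is infinite.
- Any two vertices are joined by at most one tight edge. Indeed, only the pairs $z_t,r_t$ are joined by two edges, and the reduced costs of those edges add up to $\lambda>0$.

In particular, a cycle of tight edges has at least three vertices.

Call $(f,C)$ a *bracket* if $f$ is an optimal flow in $G$, $C$ is a cycle of tight edges, $f+C$ is a flow, and
$$k(f)\le W<k(f+C).$$
Let $(f,C)$ be a bracket, and let $(x,y)$ be a link with both ends on $C$. Identifying the link with its unit vector, we have that
$$g=f+C[y,x]+(x,y)\ \text{ is a flow, and }\ h(g)=\mathrm{OPT}(\lambda)+\lambda k(g)-\bar a(x,y).\tag{2}$$
To see this, note that $f+C[y,x]$ agrees on each edge with $f$ or with $f+C$, and that links have infinite capacity. Moreover, $g-f$ is a circulation of reduced cost $\bar a(x,y)$.

**Lemma 4.2.** *A bracket can be found in $O(T)$ time.*

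**Proof.** The norm $\|f_1-f_0\|_1$ may be of order $wT$, so we first reroute each of the two flows. Remove its flow from the edges $(z_t,z_{t+1})$. Sweep over time with a stack that initially holds $w$ copies of $z_1$. If the flow uses $(r_t,z_t)$, push $z_t$. If it uses $(z_t,r_t)$, pop a vertex $z_s$ and, if $s<t$, put one unit on the link $(z_s,z_t)$. At the end, connect the remaining entries to $z_T$ in the same way.

As in Lemma 3.2, at most one push or pop occurs at each time. The height of the stack after time $t<T$ equals the removed flow on $(z_t,z_{t+1})$, and its final height is $w$. So every pop is possible. The result is a flow with the same $h$ and $k$, hence optimal, and its entries sum to $O(T+w)=O(T)$.

Now apply Theorem 2.1 to the two rerouted flows, forming their difference by radix sort. By Theorem 2.2, every edge on which they differ is tight. Add the cycles to $f_0$ one at a time. Let $C$ be the first cycle that raises $k$ above $W$, and let $f$ be the flow just before $C$ is added. □

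A *chord* of $C$ is a tight link that has both ends on $C$ but is not an edge of $C$. Its ends are not consecutive on $C$, since two vertices are joined by at most one tight edge.

**Lemma 4.3.** *A bracket can be transformed in $O(T)$ time into a bracket whose cycle has no chord.*

**Proof.** Given a chord $(x,y)$, put
$$C'=C[y,x]+(x,y),\qquad C''=C[x,y]-(x,y).$$
These are cycles of tight edges with $C'+C''=C$. By (2), $f+C'$ is an optimal flow. If $k(f+C')>W$, replace the bracket by $(f,C')$. Otherwise replace it by $(f+C',C'')$. We call this operation a *shortcut*.

A shortcut deletes the interior vertices of one segment of $C$. It deletes at least one vertex and adds none. Every edge that leaves the cycle loses an end, so a shortcut never creates a new chord.

We store $C$ as a doubly linked list, together with $k(f)$, $k(C)$, and the values of $f$ on the hit edges. Nothing else about $f$ will be needed. To evaluate $k(C')$, walk along the two segments in alternation until one of them ends, and use $k(C')+k(C'')=k(C)$. This takes time proportional to the length of the shorter segment. The updates to $C$ and $f$ involve only the chord and the discarded segment. So a shortcut takes time proportional to the number of vertices it deletes, and all shortcuts together take $O(T)$ time.

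It remains to find the chords. Divide time into *plateaus*, the maximal intervals on which $\pi(z_t)$ is constant. Any two pool vertices of a plateau are joined by a tight link. Conversely, the path of basic links that replaces a tight link consists of tight edges. So both ends of a tight link lie in one plateau.

Process the plateaus in turn. While four pool vertices of the current plateau remain on $C$, two of these four are not consecutive, and we shortcut the link between them. At most three pool vertices of the plateau then remain on $C$. Test each of them against every vertex of the plateau, and shortcut whenever the pair currently forms a chord. Every link has a pool vertex as an end, so no chord survives. The total number of tests is $O(T)$. □

The next lemma is the central step.

**Lemma 4.4.** *Given a bracket $(f,C)$ whose cycle has no chord, one can find in $O(T)$ time a flow $g$ with*
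$$k(g)\le W+1\qquad\text{and}\qquad h(g)>\mathrm{OPT}(\lambda)+\lambda W-1 .$$

**Proof.** Put $d=W-k(f)$ and $\Delta=k(C)$, so that $0\le d<\Delta$. If $d=0$, take $g=f$. If $d=\Delta-1$, take $g=f+C$. These flows are optimal and have $W$ and $W+1$ writes, respectively, so they suffice. We may now assume that $1\le d\le\Delta-2$. In particular,
$$d\not\equiv0\quad\text{and}\quad d+1\not\equiv0\pmod\Delta.\tag{3}$$

List the vertices of $C$ in order of traversal as $v_0,v_1,\dots,v_n=v_0$, where $v_0$ has minimum time. Let $v_m$, $0<m<n$, have maximum time. The two times differ, since $C$ has at least three vertices.

Let $\varphi_i$ be the signed number of write links among the first $i$ steps of $C$. Then $\varphi_0=0$ and $\varphi_n=\Delta$, so $\varphi_i \bmod \Delta$ depends only on the vertex $v_i$. From the tail of an edge of $C$ to its head, $\varphi$ increases by $1$ if the edge is a write link and is unchanged otherwise. This holds in whichever direction $C$ traverses the edge.

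*Two curves.* We draw a curve $\Gamma_1$ through the points
$$\bigl(\tau(v_i),\ \varphi_i+d+\tfrac12\bigr),\qquad 0\le i\le m,$$
and a curve $\Gamma_2$ through the points
$$\bigl(\tau(v_i),\ \varphi_i\bigr),\qquad m\le i\le n.$$
Each edge is drawn starting from the point of its tail. A write link first goes up by one unit, and we call this piece a *riser*. Every edge then continues horizontally to the point of its head. We call this piece, which may be a single point, a *tread*. The treads of $\Gamma_1$ have heights in $\mathbb Z+\frac12$, and those of $\Gamma_2$ have heights in $\mathbb Z$.

Both curves lie in the vertical strip between the times $\tau(v_0)$ and $\tau(v_m)$, and both join its two sides. On the left side, the end of $\Gamma_1$ is below that of $\Gamma_2$, because $d+\frac12<\Delta$. On the right side it is above. By the Jordan curve theorem, the curves meet.

If the height of a common point is not a multiple of $\frac12$, the point is interior to two risers, and we slide it down to the next multiple of $\frac12$. We obtain a common point that is the midpoint of a riser of one curve. On the other curve, it lies on a tread or is the bottom of a riser.

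Let $z=v_i$ be the pool vertex at the bottom of the first riser. Let $j$ be the index of the head of the tread, or of the bottom of the second riser. Comparing heights gives two cases:

- **Case 1.** The midpoint belongs to $\Gamma_1$. Then $i\le m\le j$ and $\varphi_j-\varphi_i=d+1$.
- **Case 2.** The midpoint belongs to $\Gamma_2$. Then $j\le m\le i$ and $\varphi_i-\varphi_j=d$.

In both cases $v_j\ne z$, by (3). The bottom of a second riser would be a pool vertex with the same time as $z$, and hence would be $z$ itself. So the point lies on the tread of an edge $e=(x,y)$ of $C$, with $y=v_j$ and
$$\tau(x)\le\tau(z)\le\tau(y).$$

Such a riser and tread can be found in $O(T)$ time. There are $O(T)$ possible heights. Sweep over time, and keep for each height the number of treads that contain the current time. Test the midpoint of every riser, and after the first success scan for the tread.

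*Closing the segment.* Let $\delta=1$ if $e$ is a write link and $\delta=0$ otherwise. The value of $\varphi$ at the tail $x$ is $\varphi_j-\delta$. In both cases it differs from $\varphi_i$ by $d$ or $d+1$ in absolute value, so $x\ne z$ by (3). Thus $(x,z)$ and $(z,y)$ are both links. Since $e$ is tight,
$$\bar a(x,z)+\bar a(z,y)=a(x,z)+a(z,y)-a(e)=\begin{cases}0&\text{if $e$ is a link,}\\ \lambda+1&\text{if $e$ is a hit edge.}\end{cases}\tag{4}$$

In Case 1, put $g=f+C[z,x]+(x,z)$. Then $k(g)=k(f)+d+1-\delta=W+1-\delta$.

In Case 2, put $g=f+C[y,z]+(z,y)$. Then $k(g)=W+1$ if $y$ is a request vertex, and $k(g)=W$ otherwise.

In both cases $k(g)\in\{W,W+1\}$. Let $\rho$ be the reduced cost of the added link. By (2), $g$ is a flow and
$$h(g)=\mathrm{OPT}(\lambda)+\lambda k(g)-\rho .$$
If $e$ is a link, both terms on the left of (4) vanish. Then $h(g)\ge\mathrm{OPT}(\lambda)+\lambda W$, and we are done.

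Suppose that $e$ is a hit edge. Then $\delta=0$ and $k(g)=W+1$. We claim that the link in (4) that we did *not* add is not tight. If it were tight, it would be an edge of $C$, because $C$ has no chord.

- In Case 1 it is the write link $(z,y)$. This would give $d+1\equiv1\pmod\Delta$.
- In Case 2 it is $(x,z)$, which is not a write link. This would give $d\equiv0\pmod\Delta$.

Both contradict (3), which proves the claim. Hence $\rho<\lambda+1$ by (4), and
$$h(g)>\mathrm{OPT}(\lambda)+\lambda(W+1)-(\lambda+1)=\mathrm{OPT}(\lambda)+\lambda W-1.\qquad\square$$

We can now prove part (b). Run Lemma 4.1. In outcome (i), take $g=f$. In outcome (ii), take $g=f_0$ if $k(f_0)=W$, and otherwise obtain $g$ from Lemmas 4.2–4.4. Since $\mathrm{OPT}(\lambda)+\lambda W\ge\overline H(W)$, in every case
$$k(g)\le W+1\qquad\text{and}\qquad h(g)>\overline H(W)-1.$$
As $h(g)$ is an integer, $h(g)\ge\lfloor\overline H(W)\rfloor$. Lemma 3.1 converts $g$ into the required policy. The total time is $O(M\log T)$.

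An extra write can occur only if $k(f_0)<W<k(f_1)$. In that situation the line $s\mapsto\mathrm{OPT}(\lambda)+\lambda s$ bounds $\overline H$ from above, and by Lemma 3.1 it meets $\overline H$ at $k(f_0)$ and at $k(f_1)$. By concavity, $\overline H$ is linear between these two values, so $W$ is not a breakpoint. Theorem 1.1 follows. □

## Appendix A. A comparison between write costs and exact budgets

We encode paths of an acyclic digraph as policies for a cache of size one.

Let $L\ge1$, and let $(E_i,X_i)$ be pairs of nonempty subsets of $\{0,\dots,L\}$ with $\max E_i<\min X_i$. Let $D$ be the digraph on $\{0,\dots,L\}$ with arc set $\bigcup_i E_i\times X_i$.

The request sequence consists of blocks $0,\dots,L$, in this order. Item $i$ has one request for each integer *label* $y$ with $\min E_i-2\le y\le\max X_i$. This request is placed in block
$$B_i(y)=\begin{cases}y+2&\text{if } y+2\in E_i\quad\text{(an \emph{entry})},\\ y&\text{if } y\in X_i\quad\text{(an \emph{exit})},\\ y+1&\text{otherwise.}\end{cases}$$
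Since $\max E_i<\min X_i$, no label is both an entry and an exit, and no entry is immediately followed by an exit. Hence $B_i$ is nondecreasing, and it runs from $\min E_i$ to $\max X_i$. Within a block, sort the requests by $\max E_i$, then by $i$, then by label. The requests to each item then appear in the order of their labels.

**Lemma A.1.** *For this sequence and $w=1$, a policy with $k$ writes has at most $L+2k$ hits. Some policy with $k$ writes attains this bound if and only if $D$ has a path from $0$ to $L$ with exactly $k$ arcs.*

**Proof.** Each write starts a stay of some item $i$ in the cache. Let $y$ be the label of the write. Let $y'$ be the label of the last hit of the stay, with $y'=y$ if there is none. The number of hits in the stay is
$$y'-y\le B_i(y')-B_i(y)+2,$$
with equality exactly when $y$ is an entry and $y'$ is an exit. The stays follow one another in time, so the differences $B_i(y')-B_i(y)$ add up to at most $L$. This proves the bound. If it is attained, the block intervals of the stays are arcs of $D$ and join up from $0$ to $L$.

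Conversely, take a path from $0$ to $L$. For each of its arcs $(u,u')\in E_i\times X_i$, keep item $i$ from its entry in block $u$ to its exit in block $u'$. If the next arc uses item $j$, then $\max E_i<u'\le\max E_j$. So the exit of $i$ precedes the entry of $j$ in block $u'$, and these stays form a policy that attains the bound. □

**Proposition A.2.** *For every $n\ge4$ there is a sequence of $5n+3$ requests with the following properties for $w=1$. Every policy that is optimal for some $\alpha\ge0$ either makes at least $n$ writes, or makes at most one write and has at most $n+2$ hits. However, $H(n-2)\ge3n-6$.*

**Proof.** Take $L=n$, the pairs $(\{u-1\},\{u\})$ for $1\le u\le n$, and the pair $(\{0\},\{n\})$. The paths from $0$ to $n$ have either $1$ or $n$ arcs. By Lemma A.1, a policy with $k$ writes has utility at most $n+(2-\alpha)k$, and this is attainable exactly for $k\in\{1,n\}$. So an optimal policy has $k\ge n$ if $\alpha<2$, has $k\le1$ if $\alpha>2$, and has $k\in\{1,n\}$ if $\alpha=2$.

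By concavity, $\overline H(k)\ge n+2k$ for $1\le k\le n$. Now (1) gives $H(n-2)\ge n+2(n-3)$. □

The digraph in the next proof is adapted from Potechin and Shallit [13], who reduce triangle detection to finding a path of prescribed length.

**Theorem A.3.** *Given an $n$-vertex graph, one can construct in $O(n^2)$ time a sequence of $O(n^2)$ requests and a budget $W$ such that, for $w=1$, the value $H(W)$ determines whether the graph has a triangle. Hence, for $\eta\ge0$, computing $H(W)$ in time $O(T^{1+\eta})$ would detect triangles in time $O(n^{2+2\eta})$.*

**Proof.** Delete isolated vertices, and let the vertex set be $\{1,\dots,n\}$. Write $N(v)$ for the neighborhood of $v$. Put $L=3n$ and use the following pairs:

- $(\{u-1\},\{u\})$ for $1\le u\le n$ and for $2n+2\le u\le3n$;
- $(N(v),\,n+N(v))$ and $(n+N(v),\,\{2n+v\})$ for every vertex $v$.

There are $O(n)$ items, each with $O(n)$ requests.

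A path from $0$ to $3n$ first takes $u$ unit steps to some $u\in\{1,\dots,n\}$. It then moves to $n+u'$, where $u$ and $u'$ have a common neighbor. Next it moves to $2n+u''$, where $u''$ is adjacent to $u'$. It ends with $n-u''$ unit steps. Every such choice gives a path, and the path has $n+2+u-u''$ arcs.

So a path with $n+2$ arcs exists if and only if two adjacent vertices have a common neighbor. By Lemma A.1, the graph has a triangle if and only if $H(n+2)=3n+2(n+2)$. □

The fastest known algorithms for detecting triangles in dense graphs rely on matrix multiplication [10]; see [11] for the use of triangle detection as a source of conditional lower bounds.
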